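\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newcommand\E{{\mathbb E}}
\newcommand\BBP{{\mathbb P}}
\newcommand\BBR{{\mathbb R}}
\newcommand\F{{\mathcal F}}
\newcommand\M{{\mathcal M}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the best weights in the Berry--Esseen theorem for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sums of $n$ martingale differences with conditional variances one, whose absolute moments of order $p>2$ are bounded by a constant larger than the Gaussian moment. The weights are announced first, and the martingale is then chosen to maximize the Kolmogorov distance to the normal law. We determine this worst-case distance, up to constants, for every vector of weights. Weights drawn uniformly on the sphere are on average no better than equal weights, but decreasing weights are much better. For $p=3$, the minimum over all weights is equivalent to an explicit constant times $(\log n)^{3/2}n^{-1/2}$, against $n^{-1/4}$ for equal weights. For $p>3$ it is of order $n^{-1/2}$. If the conditional third moments vanish, the minimum is equivalent to an explicit constant times $(\log n)^2/n$ for $p=4$, and is of order $1/n$ for $p>4$. For $p=4$, random signs can replace the condition on the third moments, even if the martingale reacts to the past signs.
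\end{abstract}

\section{Introduction}

Let $(d_j)_{1\le j\le n}$ be martingale differences with respect to a filtration $(\F_j)_{0\le j\le n}$, and write $\E_j$ for the conditional expectation given $\F_j$. For $\theta$ in the unit sphere $S^{n-1}$ of $\BBR^n$, let $S_n(\theta)=\sum_{j=1}^n\theta_jd_j$. We are concerned with the quantity $\kappa(S_n(\theta),N)$, where $N$ is a standard normal variable and
\[
\kappa(U,V)=\sup_{x\in\BBR}|\BBP(U\le x)-\BBP(V\le x)|\,.
\]

Suppose that $\E_{j-1}(d_j^2)=1$ and that the moments $\E|d_j|^p$ are bounded for some $p>2$. With equal weights, the convergence can be much slower than for independent variables. Bolthausen \cite{Bo82} showed that the rate $n^{-1/4}$ is optimal for $p=3$. Dedecker, Merlev\`ede and Rio \cite{DMR22} obtained the rate $n^{-(p-2)/(2p-2)}$ for $2<p<3$, and built, for every $p>2$, a martingale for which the distance is at least of this order. For general weights, the bounds of Heyde and Brown \cite{HB70} and Haeusler \cite{Ha88} depend on $\sum_j|\theta_j|^p$, and that of \cite[Corollary 3.1]{DMR22} on $\max_j|\theta_j|$. Both quantities are smallest for equal weights. The rate $n^{-1/2}\log n$ is available under almost sure bounds on the increments or on their conditional moments \cite{Bo82,EO07,Fa19}.

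Random weights behave very differently. For independent standardized variables with bounded fourth moments, Klartag and Sodin \cite{KS12} proved that the distance is $O(1/n)$ on average over the sphere. See \cite{BCG20,Kl26} for dependent vectors and \cite{DMP24} for stationary martingales. In the non stationary case, set
\begin{equation}\label{defalpha}
\alpha_n=\max_{1\le j\le n}\E(d_j^4)\quad\text{and}\quad\gamma_n=\sum_{j=1}^n\|\E_{j-1}(d_j^2)-\E(d_j^2)\|_1\,.
\end{equation}
When $\E(d_j^2)=1$ and $\theta$ is uniform and independent of the martingale, Dedecker, Merlev\`ede, Peligrad and Vishakha \cite{DMPV25} bound the average distance by a constant times
\begin{equation}\label{DMPV}
n^{-1}\big(\gamma_n\log n+\beta_n(\log n)^{3/2}+\alpha_n(\log n)^2+\sigma_4^2(n)\log n\big)\,.
\end{equation}
Here $\beta_n$ measures the conditional third moments, and $\sigma_4^2(n)=n^{-1}\mathrm{Var}(\sum_jd_j^2)$. In their Section 2.1, they contrast the resulting rate $(\log n)^2/n$ with the lower bound $n^{-1/3}$ given by \cite{DMR22} for $p=4$.

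This comparison involves two changes. The weights are no longer equal, and they are also hidden from the martingale, whereas the counterexample of \cite{DMR22} is tailored to its weights. It is natural to separate the two effects. \emph{If the weights are announced first and the martingale is chosen afterwards, which weights are best, and which rate do they guarantee?} We have not found this question in the literature.

We answer it for martingale differences with conditional variances one, whose moments of order $p$ are bounded by a constant $K>\E|N|^p$. Theorem \ref{Th1} gives the order of the worst-case distance for every $\theta$. It depends strongly on the order in which the weights are used. Theorem \ref{Th2} solves the minimax problem, with the exact constant for $2<p\le3$. For martingales with vanishing conditional third moments it does the same, with the exact constant for $3<p\le4$. For this last class and $p=4$, the minimax rate is exactly $(\log n)^2/n$, and it is reached by one deterministic vector. Theorem \ref{Th3} shows that this vector, with random signs, satisfies a bound of the form \eqref{DMPV} for all martingale differences in ${\mathbb L}^4$ with variance one, even if they depend on the past signs.

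The upper bounds use Lindeberg's method together with an idea of Bolthausen \cite{Bo82}: the probability that a partial sum lies in a short interval is controlled by the Kolmogorov distance itself. The residual variances $\sum_{i\ge j}\theta_i^2$ that govern our estimates also appear in the Wasserstein bounds of \cite{Ro18,DMR22,FKS26}, and geometric weights for independent summands go back to Gerber \cite{Ge71}. As in the examples of \cite{Bo82,DMR22}, our extremal martingales have exceptional increments only when the current sum lies in a small window. The main point is to make these perturbations add up over all scales, for arbitrary weights and, in Theorem \ref{Th2}, with no loss in the constant.

Section \ref{SecMain} contains the results, a comparison with equal and uniformly distributed weights, and an example. The proofs are in Section \ref{SecProofs}.

We denote by $\Phi$ and $\varphi$ the distribution function and the density of $N$. We write $A\ll B$ or $B\gg A$ if $A\le CB$, where $C$ does not depend on $n$, on the weights or on the martingale, and $A\asymp B$ if $A\ll B\ll A$.

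\section{Main results}\label{SecMain}

Let $k\in\{2,3\}$, $p>k$, and let $K_1,\dots,K_n$ be positive numbers. Denote by $\M_{p,k}$ the class of all adapted sequences $(d_j)_{1\le j\le n}$, on any filtered probability space, such that for every $j$
\[
\E_{j-1}(d_j^i)=\E(N^i)\quad\text{for }1\le i\le k,\qquad\text{and}\qquad\E|d_j|^p\le K_j\,.
\]
Thus $k=2$ corresponds to martingale differences with conditional variances one. For $k=3$ the conditional third moments must also vanish, as they do for conditionally symmetric sequences. Our object is
\[
\Delta(\theta)=\sup_{(d_j)\in\M_{p,k}}\kappa(S_n(\theta),N)\,.
\]
We introduce the exponents
\[
q=\min(p,k+1)\,,\qquad a=\frac{p-q}{p-2}\in[0,1)\,,
\]
and, for $\theta\in S^{n-1}$, the quantities
\[
\rho_j=\Big(\sum_{i=j}^n\theta_i^2\Big)^{1/2},\qquad r_j=\frac{|\theta_j|}{\rho_j}\,,\qquad
\psi_j=\min\big(\rho_jr_j^2\,,\ K_j^{1-a}\rho_j^a\,r_j^q\big)\,,
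\]
with $\psi_j=0$ if $\theta_j=0$. Finally, let $\Psi(\theta)=\sum_{j=1}^n\psi_j$.

\begin{theorem}\label{Th1}
Let $k\in\{2,3\}$, $p>k$ and $K_0>\E|N|^p$. There are positive constants $c$ and $C$, depending only on $p$ and $K_0$, such that for every $n\ge1$, all $K_1,\dots,K_n\ge K_0$ and every $\theta\in S^{n-1}$,
\[
c\,\Psi(\theta)\le\Delta(\theta)\le C\,\Psi(\theta)\,.
\]
\end{theorem}

\begin{remark}\rm
No regularity is required of $(\theta_j)$ or $(K_j)$. For instance, let $2<p\le3$, and consider martingale differences $X_j$ with deterministic conditional variances $\theta_j^2$ summing to one, and with $\E|X_j|^p\le m_j$, where $m_j\ge K_0|\theta_j|^p$. The largest possible value of $\kappa(\sum_jX_j,N)$ is of order
\[
\sum_{j:\,\theta_j\ne0}\min\Big(\frac{\theta_j^2}{\rho_j}\,,\ \frac{m_j}{\rho_j^p}\Big)\,.
\]
In this class, this sum plays the role that the Lyapunov ratio plays for independent variables.
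\end{remark}

From now on, the $K_j$ are all equal to a fixed number $K>\E|N|^p$, and we consider the minimax distance
\[
\Delta_n^*=\inf_{\theta\in S^{n-1}}\Delta(\theta)\,.
\]
Let $R_i(y,z)=\Phi(y+z)-\sum_{l=0}^i\Phi^{(l)}(y)z^l/l!$. For $k<p\le k+1$, define
\begin{equation}\label{defc}
c_{p,k}=\sup_{y,X}\frac{\E R_2(y,X)}{\E|X|^p}\,,
\end{equation}
where $y$ ranges over $\BBR$ and $X$ over the nonzero elements of ${\mathbb L}^p$, subject to $\E(X^3)=0$ if $k=3$. This constant is finite by Lemma \ref{LTaylor} below. Taking $X$ small (constant if $k=2$, symmetric if $k=3$) and using Taylor's formula, one sees that it is positive and that
\[
c_{3,2}=\frac{\|\Phi^{(3)}\|_\infty}{6}=\frac1{6\sqrt{2\pi}}\,,\qquad c_{4,3}=\frac{\|\Phi^{(4)}\|_\infty}{24}\approx0.0229\,.
\]

\begin{theorem}\label{Th2}
Let $k\in\{2,3\}$, $p>k$ and $K>\E|N|^p$.
\begin{enumerate}
\item If $p\le k+1$ then, as $n\to\infty$,
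\[
\Delta_n^*\sim c_{p,k}\,(K-1)\,\frac{\big((p-2)\log n\big)^{p/2}}{n^{(p-2)/2}}\,.
\]
Moreover $\Delta(\theta)\sim\Delta_n^*$ for the weights $\theta_j$ proportional to $n^{-(p-2)j/(2n)}$.
\item If $p>k+1$, then $\Delta_n^*\asymp n^{-(k-1)/2}$. This order is reached by the weights $\theta_j$ proportional to $(n+1-j)^s$, for any fixed $s$ such that $(2s+1)a>k-1$.
\end{enumerate}
\end{theorem}

In particular, for $k=2$ and $p=3$,
\[
\Delta_n^*\sim\frac{K-1}{6\sqrt{2\pi}}\,\frac{(\log n)^{3/2}}{\sqrt n}\,,
\]
and for $k=3$ and $p=4$,
\[
\Delta_n^*\sim\frac{(K-1)\|\Phi^{(4)}\|_\infty}{6}\,\frac{(\log n)^2}{n}\,.
\]
No Cram\'er condition is involved: the increments may be lattice valued. The logarithms have a simple origin. The residual standard deviation $\rho_j$ has to decrease from $1$ to about $n^{-(p-2)/2}$, which forces $\sum_jr_j^2$ to be at least about $(p-2)\log n$. Under this constraint, $\sum_jr_j^p$ is smallest when the $r_j$ are equal.

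For $k=2$, Theorem \ref{Th2} shows that no announced weights can guarantee a rate faster than $n^{-1/2}$. To go further it is enough to hide one sign at a time, and the conditional variances may then be random. We say that $(\varepsilon_j)_{1\le j\le n}$ are \emph{fresh signs} if each $\varepsilon_j$ is $\F_j$-measurable, uniform on $\{-1,1\}$ and independent of $\F_{j-1}\vee\sigma(d_j)$. This allows $d_j$ to depend on $\varepsilon_1,\dots,\varepsilon_{j-1}$. For $\theta\in S^{n-1}$, let $\kappa_\varepsilon(\theta)$ be the Kolmogorov distance between the conditional law of $\sum_j\varepsilon_j\theta_jd_j$ given $(\varepsilon_1,\dots,\varepsilon_n)$ and the law of $N$.

\begin{theorem}\label{Th3}
Let $n\ge2$, and let $\theta^\circ\in S^{n-1}$ have coordinates proportional to $n^{-j/n}$.
\begin{enumerate}
\item Let $(d_j)$ be martingale differences in ${\mathbb L}^4$ with $\E(d_j^2)=1$, and let $(\varepsilon_j)$ be fresh signs. With the notation \eqref{defalpha} and a universal constant $C$,
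\[
\E\big(\kappa_\varepsilon(\theta^\circ)\big)\le C\,\frac{\gamma_n\log n+\alpha_n(\log n)^2}{n}\,.
\]
If $\E_{j-1}(d_j^3)=0$ for all $j$, the same bound holds for $\kappa(S_n(\theta^\circ),N)$, with no random signs.
\item Let $K>3$. For every $\theta\in S^{n-1}$, there are such $(d_j)$ and $(\varepsilon_j)$, with $\gamma_n=0$ and $\alpha_n\le K$, for which $\kappa_\varepsilon(\theta)\ge c(\log n)^2/n$ almost surely. Here $c>0$ depends only on $K$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Compared with \eqref{DMPV}, Item 1 has no term in $\beta_n$ or $\sigma_4^2(n)$, and the weights need not be independent of the martingale. On the other hand, we assume equal unconditional variances, which \cite{DMPV25} does not. The martingale of Item 2 uses the past signs, so Item 2 does not show that logarithms are needed for weights independent of the martingale.
\end{remark}

\subsection{Comparison with equal and uniformly distributed weights}

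Let $\theta^{(s)}\in S^{n-1}$ have coordinates proportional to $(n+1-j)^s$, so that $\theta^{(0)}$ is the vector of equal weights. For $\theta\in S^{n-1}$, let $\theta^\downarrow$ be the vector obtained by sorting the $|\theta_j|$ in decreasing order.

\begin{corollary}\label{Cor}
Let $k\in\{2,3\}$, $p>k$, $K>\E|N|^p$ and $n\ge2$.
\begin{enumerate}
\item For fixed $s\ge0$ and $\ell=2s+1$,
\[
\Delta(\theta^{(s)})\asymp
\begin{cases}
n^{-\frac{\ell(p-2)}{2(\ell+p-2)}}&\text{if }\ell a<q-2\,,\\
n^{1-q/2}\log n&\text{if }\ell a=q-2\,,\\
n^{1-q/2}&\text{if }\ell a>q-2\,.
\end{cases}
\]
In particular, $\Delta(\theta^{(0)})\asymp n^{-(p-2)/(2p-2)}$.
\item If $\theta$ is uniform on $S^{n-1}$, then $\E(\Delta(\theta))\asymp n^{-(p-2)/(2p-2)}$.
\item If $\theta$ is uniform on $S^{n-1}$, then $\Delta(\theta^\downarrow)/\Delta(\theta^{(1)})$ and its inverse are bounded in probability as $n\to\infty$.
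\end{enumerate}
\end{corollary}

By Item 1, the lower bound of \cite{DMR22} has the right order for all $p>2$. By Item 2, the whole gain in \eqref{DMPV} disappears if the martingale may depend on $\theta$. By Item 3, merely sorting the random weights gives the minimax order $n^{-1/2}$ when $k=2$ and $p>7/2$. The table lists the orders of the worst-case distance in four cases.
\begin{center}
\begin{tabular}{l|c|c}
&equal or uniform weights&best weights\\ \hline
$k=2$, $p=3$&$n^{-1/4}$&$(\log n)^{3/2}n^{-1/2}$\\
$k=2$, $p=4$&$n^{-1/3}$&$n^{-1/2}$\\
$k=3$, $p=4$&$n^{-1/3}$&$(\log n)^2n^{-1}$\\
$k=3$, $p>4$&$n^{-(p-2)/(2p-2)}$&$n^{-1}$
\end{tabular}
\end{center}

\subsection{Example}

Consider the ARCH model of \cite[Section 2.2]{DMPV25}. The variables $e_j$ are independent and symmetric, and $e_j^2$ equals $(j+1)/j$ with probability $j/(j+1)$ and $0$ otherwise. One sets $d_j=\eta_{j-1}e_j$, where $\eta_0=1$ and $\eta_j^2$ is the average of $e_j^2,\dots,e_1^2$ with weights proportional to $2^{-b},\dots,(j+1)^{-b}$, for some $b>2$.

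Then $|d_j|\le2$, $\E(d_j^2)=1$ and $\E_{j-1}(d_j^3)=0$. Since $\|e_j^2-1\|_1=2/(j+1)$, we have $\|\eta_j^2-1\|_1\ll1/j$, and so $\gamma_n\ll\log n$. Theorem \ref{Th3} gives
\[
\kappa(S_n(\theta^\circ),N)\ll(\log n)^2/n\,.
\]
The rate obtained in \cite{DMPV25} on average over the sphere is therefore reached by an explicit vector.

\section{Proofs}\label{SecProofs}

The class $\M_{p,k}$ is stable under deterministic changes of sign, and zero weights can be deleted. We therefore assume that all the $\theta_j$ are positive. Put $S_j=\sum_{i\le j}\theta_id_i$, $\rho_{n+1}=0$ and $w(y)=(1+y^2)^{-1}$. The variables $N$ and $N'$ are standard normal, independent of each other and of everything else, and $\mathcal N$ denotes their law.

\subsection{Preliminary results}

\begin{lemma}\label{LTaylor}
For all real $y$ and $z$,
\begin{equation}\label{indic}
|{\bf1}_{y+z\ge0}-{\bf1}_{y\ge0}|\le(1+z^2)w(y)\,.
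\end{equation}
Moreover, for $i\in\{2,3\}$ and $b\in[i,i+1]$, we have $|R_i(y,z)|\ll|z|^bw(y)$.
\end{lemma}

\noindent{\bf Proof.} The left side of \eqref{indic} vanishes unless $|z|\ge|y|$, which proves \eqref{indic}. For $|z|\le1$, Taylor's formula gives $|R_i(y,z)|\ll|z|^{i+1}w(y)$. For $|z|>1$, we apply \eqref{indic} to $z+N$ and to $N$, and get $|\Phi(y+z)-\Phi(y)|\le(4+z^2)w(y)$. The other terms of $R_i(y,z)$ are $O(|z|^iw(y))$. $\square$

\begin{lemma}\label{LUpper}
Let $(d_j)\in\M_{p,k}$ and $\kappa=\kappa(S_n,N)$. For $1\le j\le n$, $x\in\BBR$ and $\sigma\ge\rho_j$,
\[
\E\,w\big((S_{j-1}-x)/\sigma\big)\ll\sigma+\kappa\,.
\]
\end{lemma}

\noindent{\bf Proof.} Since $\E_{j-1}((S_n-S_{j-1})^2)=\rho_j^2$, the conditional probability given $\F_{j-1}$ that $|S_n-S_{j-1}|\le2\sigma$ is at least $3/4$. Hence $\BBP(S_{j-1}\in A)\le\frac43(5\sigma+2\kappa)$ for every interval $A$ of length $\sigma$. It remains to sum over the intervals $x+\sigma[m,m+1]$, $m\in{\mathbb Z}$. $\square$

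\medskip

The next lemma goes in the opposite direction. It will guarantee that the martingale visits the window in which we perturb it.

\begin{lemma}\label{LLower}
Let $I$ be a compact interval of positive length with center $y_0$. There is $c_I\in(0,1]$ such that, for every $\rho\in(0,1]$ and every random variable $U$,
\[
\kappa(U+\rho N',N)\le c_I\rho\quad\Longrightarrow\quad\BBP\big((U+y_0)/\rho\in I\big)\ge c_I\rho\,.
\]
\end{lemma}

\noindent{\bf Proof.} Write $I=[y_0-3b,y_0+3b]$, $I'=[y_0-2b,y_0+2b]$ and $I''=[y_0-b,y_0+b]$. Set
\[
Z=\frac{U+y_0}{\rho}\,,\qquad Z^0=\frac{\sqrt{1-\rho^2}\,N+y_0}{\rho}\,.
\]
Let $\delta=\kappa(U+\rho N',N)=\kappa(Z+N',Z^0+N')$, and assume that $\delta\le\rho$.

The ratio $\BBP(Z^0\in I'')/\rho$ is positive and continuous on $(0,1]$, and tends to $2b\varphi(y_0)$ as $\rho\to0$. It is thus bounded below by some $c>0$. Next, the density of $Z^0+N'$ is at most $\rho$. So for every translate $A$ of $I'$,
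\[
\BBP(Z\in A)\,\BBP(|N'|\le1)\le(4b+2)\rho+2\delta\,,
\]
and $\BBP(Z\in A)\le C\rho$, with $C$ depending only on $b$.

Let $W$ be an independent variable whose characteristic function $\chi$ is smooth and compactly supported. After rescaling $W$, we may assume that $\BBP(|W|>b)\le\min(1/2,c/(4C))$. The function $\chi(u)\mathrm e^{u^2/2}$ is also smooth and compactly supported, so the density of $W$ equals $g*\varphi$ for some integrable $g$. Consequently $\kappa(Z+W,Z^0+W)\le\|g\|_1\delta$, and
\[
\frac{c\rho}2-2\|g\|_1\delta\le\BBP(Z+W\in I')\le\BBP(Z\in I)+C\rho\,\BBP(|W|>b)\le\BBP(Z\in I)+\frac{c\rho}4\,.
\]
Thus $\BBP(Z\in I)\ge c\rho/4-2\|g\|_1\delta$. As $c$ and $g$ depend only on $I$, the lemma follows. $\square$

\medskip

We now recall Lindeberg's decomposition. For $h>0$ and $x\in\BBR$, put
\begin{equation}\label{notation}
\sigma_j^2=\rho_j^2+h^2\,,\qquad t_j=\frac{\theta_j}{\sigma_{j+1}}\,,\qquad Y_j=\frac{S_{j-1}-x}{\sigma_{j+1}}\,.
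\end{equation}
Since $\E\Phi((u+\theta_jN)/\sigma_{j+1})=\Phi(u/\sigma_j)$, we have
\begin{equation}\label{Lind}
\E\,\Phi\Big(\frac{S_n-x}h\Big)-\Phi\Big(\frac{-x}{\sigma_1}\Big)=\sum_{j=1}^nD_j\,,
\end{equation}
where
\[
D_j=\E\big(\Phi(Y_j+t_jd_j)-\Phi(Y_j+t_jN)\big)\,.
\]
For $(d_j)\in\M_{p,k}$, the first $k$ conditional moments of $d_j$ are those of $N$. Hence
\begin{equation}\label{DR}
D_j=\E\big(R_i(Y_j,t_jd_j)-R_i(Y_j,t_jN)\big)\qquad\text{for }i=2\text{ and }i=k\,.
\end{equation}
We shall also use the smoothing inequality
\[
\kappa(U,N)\ll\kappa(U+hN',N+hN')+h\,,
\]
valid for any random variable $U$ (see \cite[Lemma 1]{Bo82}). Together with \eqref{Lind}, it gives a universal constant $C_0$ such that
\begin{equation}\label{smooth}
\kappa(S_n,N)\le C_0\Big(\sup_x\Big|\sum_{j=1}^nD_j\Big|+h\Big)\,.
\end{equation}

\subsection{Proof of the upper bound in Theorem \ref{Th1}}

Let $(d_j)\in\M_{p,k}$ and $\kappa=\kappa(S_n,N)$, which we may assume to be positive. Take $h=\kappa/(2C_0)$. By \eqref{smooth}, it suffices to show that $|D_j|\ll\psi_j$. Since $\kappa\ll h\le\sigma_j$, Lemma \ref{LUpper} gives
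\begin{equation}\label{wbound}
\E\,w(Y_j)\le\E\,w\big((S_{j-1}-x)/\sigma_j\big)\ll\sigma_j\,.
\end{equation}

Suppose first that $t_j\le1$, so that $t_j\le\sqrt2\,\theta_j/\sigma_j$. By \eqref{DR} with $i=2$ and Lemma \ref{LTaylor},
\[
|D_j|\ll t_j^2\,\E\,w(Y_j)\ll\theta_j^2/\sigma_j\le\rho_jr_j^2\,.
\]
Next, we use \eqref{DR} with $i=k$, Lemma \ref{LTaylor} with $b=q$, and the fact that $\E_{j-1}|d_j|^q\ge1$. As $q=2a+p(1-a)$, H\"older's inequality yields
\[
|D_j|\ll t_j^q\,\E\big(|d_j|^qw(Y_j)\big)\le t_j^q\,\big(\E(d_j^2w(Y_j))\big)^aK_j^{1-a}\,.
\]
Now $\E(d_j^2w(Y_j))=\E\,w(Y_j)\ll\sigma_j$, and so
\[
|D_j|\ll K_j^{1-a}\theta_j^q\sigma_j^{a-q}\le K_j^{1-a}\rho_j^ar_j^q\,.
\]

Suppose now that $t_j>1$. Then $\rho_j^2\le\sigma_j^2\le2\theta_j^2$, so that $r_j^2\ge1/2$ and $\psi_j\gg\rho_j\gg\sigma_j$. We have
\[
D_j=\BBP(S_{j-1}+\theta_jd_j+\sigma_{j+1}N\ge x)-\BBP(S_{j-1}+\sigma_jN\ge x)\,.
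\]
By \eqref{indic}, each of these two probabilities differs from $\BBP(S_{j-1}\ge x)$ by at most $2\E\,w((S_{j-1}-x)/\sigma_j)$. So \eqref{wbound} gives $|D_j|\ll\sigma_j\ll\psi_j$. $\square$

\subsection{Proof of the lower bound in Theorem \ref{Th1}}\label{SecLower}

Here we need Lindeberg's decomposition without smoothing. For $r\in(0,1]$ and a probability measure $\nu$, let
\[
H_r(y)=\BBP\big(y+\sqrt{1-r^2}\,N\ge0\big)\,,\qquad G_r(y,\nu)=\int H_r(y+ru)\,\nu(du)-\Phi(y)\,.
\]
The map $\nu\mapsto G_r(y,\nu)$ is affine and vanishes at $\mathcal N$. Put $Z_j=(S_{j-1}-x)/\rho_j$, and let $Q_j$ be the conditional law of $d_j$ given $\F_{j-1}$. Then $H_{r_j}(Z_j+r_jd_j)$ equals $\Phi(Z_{j+1})$ for $j<n$, and ${\bf1}_{S_n\ge x}$ for $j=n$. Therefore
\begin{equation}\label{Lind0}
\BBP(S_n\ge x)-\Phi(-x)=\sum_{j=1}^n\E\,G_{r_j}(Z_j,Q_j)\,.
\end{equation}

For $L\ge1$, let $\nu_L^{(2)}$ be the centered law on $\{-1/L,L\}$, and let $\nu_L^{(3)}$ give mass $1/(2L^2)$ to each of $\pm L$ and the remaining mass to $0$. The law $\nu_L^{(k)}$ has the same first $k$ moments as $\mathcal N$. It is carried by $[-L,L]$, so its absolute moment of order $b\ge2$ is at most $L^{b-2}$.

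\begin{lemma}\label{LGain}
There are universal constants $c_0,\delta_0\in(0,1)$ such that, for $y\in[-5,-4]$ and $r\in(0,1]$:
\begin{enumerate}
\item $G_r(y,\nu^{(3)}_{5/r})\ge c_0r^2$;
\item $G_r(y,\nu_L^{(k)})\ge c_0r^{k+1}L^{k-1}$ whenever $2\le L\le\delta_0/r$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} For $v\in(0,1]$, the derivative of $v\mapsto\Phi(y/\sqrt v)$ equals $u^3\varphi(u)/(2y^2)$, where $u=|y|/\sqrt v\ge|y|$. It is thus at most $|y|\varphi(y)/2\le2\varphi(4)$, and
\[
0\le\Phi(y)-H_r(y)\le2\varphi(4)r^2\,.
\]
Since $H_r(y+5)\ge1/2$, we get
\[
G_r(y,\nu^{(3)}_{5/r})\ge\frac{r^2}{100}+\Big(1-\frac{r^2}{25}\Big)H_r(y)-\Phi(y)\ge r^2\Big(\frac1{100}-\frac{\Phi(-4)}{25}-2\varphi(4)\Big)\ge\frac{r^2}{200}\,.
\]

In Item 2 we have $r\le1/2$. Put $y'=y/\sqrt{1-r^2}\in[-6,-4]$ and $t=r/\sqrt{1-r^2}$, so that
\[
G_r(y,\nu)=\int\Phi(y'+tu)\,(\nu-\mathcal N)(du)\,.
\]
The moment of order $k+1$ of $\nu_L^{(k)}-\mathcal N$ equals $L-1/L$ if $k=2$, and $L^2-3$ if $k=3$. In both cases it is at least $L^{k-1}/4$. The functions $\Phi^{(3)}(u)=(u^2-1)\varphi(u)$ and $\Phi^{(4)}(u)=(3u-u^3)\varphi(u)$ are positive on $[-6,-4]$. By Taylor's formula, $G_r(y,\nu_L^{(k)})\ge ct^{k+1}L^{k-1}-Ct^{k+2}L^k$ with universal positive constants. This proves Item 2 for $\delta_0$ small enough. $\square$

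\medskip

Let $\M'$ be the subclass of $\M_{p,k}$ in which each $Q_j$ is a function of $S_{j-1}$ and, if $k=3$, is symmetric. Let $\Delta'\le\Delta(\theta)$ be the supremum of $\kappa(S_n,N)$ over $\M'$. We prove the stronger bound
\begin{equation}\label{lowerprime}
\Delta'\gg\Psi(\theta)\,.
\end{equation}
Take $I=[-5,-4]$, $x=9/2$ and $J=\{j:c_I\rho_j\ge\Delta'\}$. The complement of $J$ is empty or of the form $\{j_0,\dots,n\}$. Since $\rho_jr_j^2\le2(\rho_j-\rho_{j+1})$,
\begin{equation}\label{outJ}
\sum_{j\notin J}\psi_j\le2\Delta'/c_I\,.
\end{equation}

\noindent\textit{Choice of the perturbations.} Put $L_j=(K_j/\rho_j)^{1/(p-2)}\ge1$, so that
\[
\psi_j=\rho_jr_j^2\min(1,r_jL_j)^{q-2}\,.
\]
If $q=k+1$ and $2r_jL_j\le\delta_0$, let $\nu_j=\nu^{(k)}_{2L_j}$ and $\lambda_j=1$. Otherwise, let $\nu_j=\nu^{(3)}_{5/r_j}$ and $\lambda_j=\min(1,r_jL_j)^{p-2}$. In this second case, either $q=p$ or $r_jL_j>\delta_0/2$, and so $\lambda_j\gg\min(1,r_jL_j)^{q-2}$. In both cases, by Lemma \ref{LGain},
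\begin{equation}\label{costgain}
\lambda_j\rho_j\int|u|^p\nu_j(du)\le5^{p-2}K_j\quad\text{and}\quad\lambda_j\rho_j\inf_{y\in I}G_{r_j}(y,\nu_j)\gg\psi_j\,.
\end{equation}

\noindent\textit{Construction of the martingale.} We proceed by induction on $j$. For $j\notin J$, let $Q_j=\mathcal N$. Let $j\in J$, and suppose that $d_1,\dots,d_{j-1}$ satisfy the conditions that define $\M'$. Completing them by independent normal variables gives an element of $\M'$. Hence
\[
\kappa(S_{j-1}+\rho_jN',N)\le\Delta'\le c_I\rho_j\,,
\]
and Lemma \ref{LLower} shows that $P_j:=\BBP(Z_j\in I)\ge c_I\rho_j$. Set
\[
\eta=\min\Big(c_I\,,\ 5^{2-p}\Big(1-\frac{\E|N|^p}{K_0}\Big)\Big)\,,\qquad\pi_j=\frac{\eta\lambda_j\rho_j}{P_j}\le1\,.
\]
Let $Q_j=\pi_j\nu_j+(1-\pi_j)\mathcal N$ on $\{Z_j\in I\}$, and $Q_j=\mathcal N$ elsewhere. This law has the required first $k$ moments, and it is symmetric if $k=3$. By \eqref{costgain},
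\[
\E|d_j|^p\le\E|N|^p+\eta5^{p-2}K_j\le K_j\qquad\text{and}\qquad\E\,G_{r_j}(Z_j,Q_j)\gg\psi_j\,.
\]
The sequence so constructed belongs to $\M'$. By \eqref{Lind0}, $\Delta'\gg\sum_{j\in J}\psi_j$. Together with \eqref{outJ}, this proves \eqref{lowerprime}. $\square$

\subsection{Proof of Corollary \ref{Cor} and of Item 2 of Theorem \ref{Th2}}

By Theorem \ref{Th1}, it suffices to estimate $\Psi$. For any $\theta$, the indices with $\rho_j\ge1/2$ satisfy $\psi_j\ge\theta_j^q/2$, and the corresponding $\theta_j^2$ sum to at least $3/4$. By H\"older's inequality,
\begin{equation}\label{trivlow}
\Psi(\theta)\gg n^{1-q/2}\qquad\text{for all }\theta\in S^{n-1}\,.
\end{equation}

Write $m=n+1-j$. For $\theta^{(s)}$ we have $\rho_j\asymp(m/n)^{\ell/2}$ and $r_j\asymp m^{-1/2}$. Hence
\begin{equation}\label{power}
\Psi(\theta^{(s)})\asymp\sum_{m=1}^n\min\Big(\Big(\frac mn\Big)^{\ell/2}m^{-1}\,,\ \Big(\frac mn\Big)^{\ell a/2}m^{-q/2}\Big)\,.
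\end{equation}
The first entry of the minimum is the smaller one exactly when $m\le m_0:=n^{\ell/(\ell+p-2)}$. These indices contribute an amount of order
\[
(m_0/n)^{\ell/2}=n^{-\ell a/2}\,m_0^{1+(\ell a-q)/2}\,.
\]
The others contribute $n^{-\ell a/2}\sum_{m_0<m\le n}m^{(\ell a-q)/2}$. This gives the three cases of Item 1 of the corollary. For $\ell=1$ we are always in the first case, because $a=0$ if $q<3$, and $a<1\le q-2$ otherwise. The third case and \eqref{trivlow} prove Item 2 of Theorem \ref{Th2}.

Now let $\theta$ be uniform. The function $\Delta$ is lower semicontinuous, hence measurable. The variables $\rho_j$ and $r_j$ are independent, with
\[
\E(\rho_j^2)=\frac mn\,,\qquad\E(\rho_j^4)\le\frac{3m^2}{n^2}\,,\qquad\E(r_j^2)=\frac1m\,,\qquad\E(r_j^4)\le\frac3{m^2}\,.
\]
As $q\le4$, Jensen's inequality bounds $\E(\psi_j)$ by a constant times the $m$-th term of \eqref{power} with $\ell=1$. The reverse bound holds because $\psi_j$ is nondecreasing in $\rho_j$ and $r_j$, and because, by the Paley--Zygmund inequality, the event $\{\rho_j^2\ge m/(2n),\ r_j^2\ge1/(2m)\}$ has probability at least $1/144$. This proves Item 2 of the corollary.

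For Item 3, write $\theta=\xi/|\xi|$, where $\xi$ is a standard Gaussian vector. The increasing order statistics of the $|\xi_i|$ can be represented as $\xi_{(m)}=g(\Gamma_m/\Gamma_{n+1})$. Here $g(u)=\Phi^{-1}((1+u)/2)$, and the $\Gamma_m$ are the partial sums of independent standard exponential variables. We have $g(u)\asymp u$ on $[0,3/4]$, and $\Gamma_m/m$ is almost surely bounded away from $0$ and $\infty$. So, outside an event of arbitrarily small probability and with constants depending on this probability, for $n$ large,
\[
\xi_{(m)}\asymp m/n\ \text{ for }m\le n/2\,,\qquad|\xi|^2\asymp n\,,\qquad\sum_i|\xi_i|^q\ll n\,.
\]
For $m\le n/2$, the terms $\psi_j$ of $\theta^\downarrow$ are then comparable to those of $\theta^{(1)}$, and by \eqref{power} they sum to a quantity of order $\Psi(\theta^{(1)})$. For $m>n/2$ we have $\rho_j\gg1$. The remaining terms therefore sum to $O(\sum_j|\theta_j|^q)=O(n^{1-q/2})$, which is $O(\Psi(\theta^{(1)}))$ by \eqref{trivlow}. $\square$

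\subsection{Proof of Item 1 of Theorem \ref{Th2}}\label{SecSharp}

Here $q=p$ and $a=0$. Put
\[
\tau=\frac{(p-2)\log n}n\qquad\text{and}\qquad v_n=n\tau^{p/2}\,.
\]
We must prove that $\Delta_n^*\sim c_{p,k}(K-1)v_n$.

\medskip

\noindent\textit{The upper bound.} Let $\theta_j^2$ be proportional to $\mathrm e^{-\tau j}$, and take $h^2=1/(n^{p-2}-1)$ in \eqref{notation}. Summing the geometric series gives
\begin{equation}\label{geom}
\sigma_j^2=(1+h^2)\mathrm e^{-\tau(j-1)}\quad(1\le j\le n+1)\,,\qquad t_j^2=t^2:=\mathrm e^\tau-1\,.
\end{equation}
In particular $nt^p\sim v_n$ and $h=o(v_n)$, and both $\sum_j\sigma_j$ and $\sum_jh/\sigma_j$ are $O(1/\tau)$. All the estimates below are uniform in $x$ and in $(d_j)\in\M_{p,k}$.

Inequality \eqref{smooth} would lose a constant factor, so we remove the smoothing directly. The functions $f_j(u)=(h/\sigma_j)\varphi((u-x)/\sigma_j)$ satisfy $\E f_{j+1}(u+\theta_jN)=f_j(u)$. Since $\varphi^{(k)}$ is H\"older continuous with exponent $p-k$, Taylor's formula of order $k$ gives
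\[
|\E f_{j+1}(S_j)-\E f_j(S_{j-1})|\ll t^ph/\sigma_{j+1}\,.
\]
Summing over $j$, we obtain
\[
\E\,\varphi\big((S_n-x)/h\big)\ll h+t^p/\tau=o(v_n)\,.
\]
Now $|{\bf1}_{y\ge0}-\Phi(y)|\le2\varphi(y)$ and $|\Phi(-x/\sigma_1)-\Phi(-x)|\le h$. So, by \eqref{Lind},
\begin{equation}\label{nosmooth}
\kappa:=\kappa(S_n,N)\le\sup_x\sum_{j=1}^n|D_j|+o(v_n)\,.
\end{equation}

We estimate $D_j$ by \eqref{DR} with $i=2$. By Lemma \ref{LTaylor},
\[
|\E R_2(y,tN)|=|\E R_3(y,tN)|\ll t^4w(y)\ll t^pw(y)\,.
\]
Next, $\E_{j-1}R_2(Y_j,td_j)=\E_{j-1}R_k(Y_j,td_j)$. We apply Lemma \ref{LTaylor} and \eqref{defc} to the conditional law of $td_j$. Since $R_2(-y,-z)=-R_2(y,z)$, this gives
\[
|\E_{j-1}R_2(Y_j,td_j)|\le t^p\min\big(c_{p,k},Cw(Y_j)\big)\,\E_{j-1}|d_j|^p\,.
\]
The variable $\E_{j-1}|d_j|^p-1$ is nonnegative and has mean at most $K-1$. Therefore
\[
|D_j|\le t^p\big(c_{p,k}(K-1)+C'\,\E\,w(Y_j)\big)\,.
\]
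Using only $w\le1$, we first deduce from \eqref{nosmooth} that $\kappa\ll v_n$. Lemma \ref{LUpper} then gives
\[
\sum_j\E\,w(Y_j)\ll\tau^{-1}+nv_n=o(n)\,.
\]
Returning to \eqref{nosmooth}, we conclude that $\Delta(\theta)\le(c_{p,k}(K-1)+o(1))v_n$.

\medskip

\noindent\textit{The lower bound.} It suffices to consider vectors $\theta$ with $\Delta(\theta)\le c_{p,k}Kv_n$. By Theorem \ref{Th1}, they satisfy $\Psi(\theta)\ll v_n$.

Fix a positive $\eta<\min(c_{p,k},K-1)$. Choose $y_0$ and $X$ as in \eqref{defc} such that
\begin{equation}\label{nearopt}
\E R_2(y,X)>(c_{p,k}-\eta)\,\E|X|^p
\end{equation}
holds at $y=y_0$. By continuity, \eqref{nearopt} holds in a neighborhood of some compact interval $I$ of positive length centered at $y_0$. Take $x=-y_0$. In what follows, $\delta>0$ is small enough, and $n$ is large enough given $\delta$. The implied constants may depend on $\eta$, but not on $\delta$. Let
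\[
J_0=\{j:v_n\delta^{-2}\le\rho_j\le\delta\}\,,\qquad J=\{j\in J_0:r_j^{p-2}\le\delta\rho_j\}\,.
\]
For $j<n$ we use the notation \eqref{notation} with $h=0$, that is, $t_j=r_j/\sqrt{1-r_j^2}$ and $Y_j=Z_j/\sqrt{1-r_j^2}$.

We first show that
\begin{equation}\label{count}
\sum_{j\in J}t_j^p\ge(1-o(1))v_n\,.
\end{equation}
Let $J_1=\{j:\rho_j\ge v_n\delta^{-2},\ r_j^{p-2}>\delta\rho_j\}$. For $j\in J_1$,
\[
\psi_j=\rho_jr_j^2\min\big(1,Kr_j^{p-2}/\rho_j\big)\ge\delta\rho_jr_j^2\ge v_nr_j^2/\delta\,.
\]
Hence $\sum_{j\in J_1}r_j^2\ll\delta$, and this sum is at most $1/2$. It follows that $\sum_{j\in J_1}t_j^2\le1$. It also follows that every $j$ with $\rho_j\ge v_n\delta^{-2}$ satisfies $r_j^2\le1/2$, that is, $\rho_{j+1}\ge\rho_j/\sqrt2$. So $J_0$ is an interval $\{j_1,\dots,j_2\}$ with $\rho_{j_1}\ge\delta/\sqrt2$ and $0<\rho_{j_2+1}<v_n\delta^{-2}$. Since $1+t_j^2=\rho_j^2/\rho_{j+1}^2$,
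\[
\sum_{j\in J}t_j^2\ge\sum_{j\in J_0}\log(1+t_j^2)-1\ge2\log\frac{\delta^3}{\sqrt2\,v_n}-1=(1-o(1))\,n\tau\,.
\]
As $J$ has at most $n$ elements, H\"older's inequality gives \eqref{count}.

We now construct a sequence in $\M_{p,k}$ by induction, with $Q_j=\mathcal N$ for $j\notin J$. Let $j\in J$. Then $\Delta(\theta)\ll\delta^2\rho_j$, and so $\Delta(\theta)\le c_I\rho_j$. As in Section \ref{SecLower}, completing $d_1,\dots,d_{j-1}$ by normal variables and applying Lemma \ref{LLower} gives $P_j:=\BBP(Z_j\in I)\ge c_I\rho_j$. Put
\[
\pi_j=\frac{(K-1-\eta)\,t_j^p}{P_j\,\E|X|^p}\,.
\]
By the definition of $J$, we have $t_j\le1$ and $\pi_j\ll\delta t_j^2$. Let $\zeta_j$ be a variable taking two values, with
\[
\E(\zeta_j)=-\frac{\pi_jt_j^{-1}\E(X)}{1-\pi_j}\,,\qquad\E(\zeta_j^2)=\frac{1-\pi_jt_j^{-2}\E(X^2)}{1-\pi_j}\,,\qquad\E(\zeta_j^3)=0\,.
\]
These three numbers are within $O(\delta)$ of $0$, $1$ and $0$. A two-point law can have any mean, any positive variance and any third moment, and it depends continuously on them. So $\zeta_j$ exists and is close in law to a symmetric sign. In particular, $|\zeta_j|\le2$ and $\E|\zeta_j|^p\le1+\eta$.

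On $\{Z_j\notin I\}$, let $Q_j$ be uniform on $\{-1,1\}$. On $\{Z_j\in I\}$, let $Q_j$ be the mixture of the laws of $X/t_j$ and $\zeta_j$, with weights $\pi_j$ and $1-\pi_j$. Then $Q_j$ has the required first $k$ moments, and
\[
\E|d_j|^p\le P_j\pi_jt_j^{-p}\,\E|X|^p+1+\eta=K\,.
\]
This completes the construction.

For $j\in J$, the $j$-th term of \eqref{Lind0} equals $\E(R_2(Y_j,t_jd_j)-R_2(Y_j,t_jN))$. Since $r_j^{p-2}\le\delta^2$, inequality \eqref{nearopt} holds at $y=Y_j$ on $\{Z_j\in I\}$. The component $X/t_j$ therefore contributes at least
\[
P_j\pi_j(c_{p,k}-\eta)\E|X|^p=(c_{p,k}-\eta)(K-1-\eta)\,t_j^p\,.
\]
The symmetric sign, $\zeta_j$ and $N$ all have third moment zero and bounded fourth moment. By Lemmas \ref{LTaylor} and \ref{LUpper}, their contribution is at most a constant times
\[
t_j^4\,\E\,w(Y_j)\ll t_j^p\big(\rho_j+\Delta(\theta)\big)\ll\delta t_j^p
\]
in absolute value. From \eqref{Lind0} and \eqref{count}, we get
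\[
\liminf_{n\to\infty}\Delta_n^*/v_n\ge(c_{p,k}-\eta)(K-1-\eta)-C\delta\,.
\]
We let $\delta\to0$, and then $\eta\to0$. $\square$

\subsection{Proof of Theorem \ref{Th3}}

\noindent\textit{Item 1.} The vector $\theta^\circ$ is the one of Section \ref{SecSharp} for $p=4$. So \eqref{geom} holds with $\tau=2(\log n)/n$ and $h^2=1/(n^2-1)$, and $t^2\asymp\tau$. We now put $S_j=\sum_{i\le j}\varepsilon_i\theta_i^\circ d_i$, and denote by $\E_\varepsilon$ the conditional expectation given all the signs.

The vector $(\varepsilon_j,\dots,\varepsilon_n)$ is independent of $\F_{j-1}\vee\sigma(d_j)$. This has two consequences. First, the conditional moments of $d_j$ given $\F_{j-1}$ do not change if we also condition on all the signs. Second, if $U$ is integrable and $\F_{j-1}$-measurable, then $\E_\varepsilon(U)$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$.

We apply \eqref{Lind} and \eqref{smooth} conditionally on the signs, with $\varepsilon_jd_j$ in place of $d_j$. By Taylor's formula,
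\[
\Big|D_j-\frac{t^3}6\varepsilon_j\E_\varepsilon\big(\Phi^{(3)}(Y_j)\E_{j-1}(d_j^3)\big)\Big|\ll t^2\,\E_\varepsilon|\E_{j-1}(d_j^2)-1|+t^4\big(1+\E_\varepsilon(d_j^4)\big)\,.
\]
Let $m_j=\E_{j-1}(d_j^3)\,{\bf1}_{\{\E_{j-1}(d_j^2)\le2\}}$. The Cauchy--Schwarz inequality gives $\E(m_j^2)\le2\alpha_n$. Also, since $|z|^3\le z^2+z^4$,
\[
t^3|\E_{j-1}(d_j^3)-m_j|\le2t^2|\E_{j-1}(d_j^2)-1|+t^4\E_{j-1}(d_j^4)\,.
\]
Set $g_j(x)=\E_\varepsilon\big(m_j\Phi^{(3)}((S_{j-1}-x)/\sigma_{j+1})\big)$. As $\alpha_n\ge1$, we obtain
\begin{equation}\label{signs}
\E\big(\kappa_\varepsilon(\theta^\circ)\big)\ll h+t^2\gamma_n+nt^4\alpha_n+t^3\,\E\sup_x\Big|\sum_{j=1}^n\varepsilon_jg_j(x)\Big|\,.
\end{equation}
The first three terms have the required order. If the conditional third moments vanish, the same computation applies with all the signs equal to $1$, and the last term is absent.

To handle the last term, we bound the supremum by the ${\mathbb L}^2(dx)$ norms of the function and of its derivative, as is done in \cite{Kl26}. We do this one scale at a time. Split $\{1,\dots,n\}$ into $O(\log n)$ intervals of at most $\lceil1/\tau\rceil$ indices. On such an interval $B$, all the $\sigma_{j+1}$ are comparable to a single number $\sigma$. By Minkowski's inequality, for $j\in B$,
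\[
\|g_j\|_{{\mathbb L}^2(dx)}\ll\sigma^{1/2}\,\E_\varepsilon|m_j|\,,\qquad\|g_j'\|_{{\mathbb L}^2(dx)}\ll\sigma^{-1/2}\,\E_\varepsilon|m_j|\,.
\]
Since $g_j$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$, the terms of $M=\sum_{j\in B}\varepsilon_jg_j$ are orthogonal, and so are those of $M'$. Hence
\[
\E\|M\|_{{\mathbb L}^2(dx)}^2\ll\frac{\sigma\alpha_n}{\tau}\,,\qquad\E\|M'\|_{{\mathbb L}^2(dx)}^2\ll\frac{\alpha_n}{\sigma\tau}\,.
\]
From $\sup_xM(x)^2\le2\|M\|_{{\mathbb L}^2(dx)}\|M'\|_{{\mathbb L}^2(dx)}$, we get $\E\sup_x|M(x)|\ll(\alpha_n/\tau)^{1/2}$. Summing over the intervals, the last term of \eqref{signs} is at most a constant times
\[
t^3(\alpha_n/\tau)^{1/2}\log n\ll\alpha_n(\log n)^2/n\,.
\]

\medskip

\noindent\textit{Item 2.} Take $p=4$ and $k=3$. By \eqref{lowerprime} and Theorems \ref{Th1} and \ref{Th2} (and by \eqref{trivlow} for bounded $n$),
\[
\Delta'\gg\Psi(\theta)\gg(\log n)^2/n\,.
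\]
Choose a sequence in $\M'$ whose weighted sum is at distance at least $\Delta'/2$ from $N$. Its conditional laws are symmetric, and of the form $Q_j(u,\cdot)$, where $u$ is the current value of the sum.

At step $j$, draw $d_j$ according to $Q_j(\sum_{i<j}\varepsilon_i\theta_id_i,\cdot)$, and then draw an independent sign $\varepsilon_j$. These signs are fresh for the natural filtration. By the symmetry of the $Q_j$, the conditional law of $(\varepsilon_jd_j)_{1\le j\le n}$ given the signs is the law of the chosen sequence, whatever the signs are. Hence $\gamma_n=0$, $\alpha_n\le K$ and $\kappa_\varepsilon(\theta)\ge\Delta'/2$. $\square$

\end{document}
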